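# The Price of Catching Them All: A Computational Barrier for Locating Multiple Diffusion Sources from Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Optimal-Jordan-Cover algorithm of Zhu, Chen and Ying locates $m$ diffusion sources from a partial snapshot by searching over sets of $m$ nodes. This paper asks whether the exponent of the running time must grow with $m$, even for homogeneous diffusion on the Erdős–Rényi (ER) random graph. We study an independent cascade with infection probability $q$, observed after $t$ steps, when about $n^{1-\gamma}$ nodes remain uninfected. We prove that the sources can be identified if $\gamma<1/(2-q^t)$ and cannot be if $\gamma>1/(2-q^t)$. For $\gamma<1/2$, time $n^{2+o(1)}$ suffices regardless of $m$. Between the two thresholds, statistical query algorithms need $n^{\Theta(m)}$ queries, and we determine the exponent to within $1/m$. For unrestricted algorithms we give two reductions. Reaching the statistical threshold is as hard as learning $m$-sparse parities with noise. For $q<1$ and growing $m$, a polynomial-time algorithm in a constant part of the gap, and in nearly all of it for large $t$, would learn noisy parities in dimension $d$ in time $2^{O(\sqrt d\log d)}$. With a complete snapshot, time $n^{2+o(1)}$ suffices throughout the gap.

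## 1 Introduction

Diffusion source localization asks where an epidemic or a rumor started, given the network and a snapshot of the infected nodes. Zhu, Chen and Ying [1] gave the first guarantee for multiple sources on non-tree networks. Their Optimal-Jordan-Cover (OJC) algorithm returns the $m$ nodes that cover the observed infected nodes with the smallest radius. Its cost is exponential in $m$, so they also proposed a K-Means heuristic. This leaves open whether the cost belongs to the algorithm or to the problem.

We give evidence that, late in the diffusion, it belongs to the problem. The difficulty needs two features of their model at once.

- *Multiple sources:* A single source can be found by scoring each node. With many sources, the evidence for any few of them can be below the noise while the evidence for the whole set is conclusive.
- *A partial snapshot:* Late in the diffusion, the information is carried by the few uninfected nodes. A complete snapshot reveals them, whereas a partial snapshot hides them among the infected nodes that do not report.

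Let $Q=q^t$, suppose that about $n^{1-\gamma}$ nodes are uninfected, and put
$$\gamma_j=\frac1{2-Qj/m}\quad(0\le j\le m),\qquad \gamma_0=\frac12,\qquad \gamma^*=\gamma_m=\frac1{2-Q}.$$
We prove the following.

1. An algorithm with running time $n^{j+1+o(1)}$ finds all sources if $\gamma<\gamma_j$. No algorithm finds any source if $\gamma>\gamma^*$. For $q=1$, the Jordan cover attains the threshold $\gamma^*$ (Theorems 1 and 2).
2. If $\gamma_{j-1}<\gamma<\gamma_j$, then $n^j$ statistical queries suffice and $n^{j-1/m}$ do not (Theorem 3).
3. Fast unrestricted algorithms in the upper part of $(1/2,\gamma^*)$ would give much faster algorithms for learning noisy parities (Theorems 4 and 5).

### 1.1 Related Work

The problem goes back to Shah and Zaman [2]. Jordan centers for multiple sources on trees are studied in [3], and the independent cascade on trees in [4]. On the ER graph with average degree $\mu$, Zhu and Ying [5] treated one source and a complete snapshot. The guarantee of [1] requires $t<\frac23\log n/\log\mu$, and its impossibility result applies once every node is infected. Our regime lies between the two. The hardness results that we know for locating sources or reconstructing cascades, such as [6, 7], concern worst-case inputs. We know of no earlier computational lower bound for source localization on the ER graph.

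Several tools are borrowed. Reductions as evidence for statistical-computational gaps follow Berthet and Rigollet [8]. Theorem 3 uses the average-correlation argument of Feldman et al. [9]. For $q=1$, the surrogate distribution in Theorem 4 is essentially the planted orthogonal vectors distribution of Kühnemann, Polak and Rosen [10], whose hardness they conjecture. Turning dense noisy equations into sparse ones by encoding the secret, as in Theorem 5, is an idea from [11, 12].

## 2 Problem Formulation

The network $g$ is an ER graph with $n$ nodes, wiring probability $p$ and $\mu=np$. The source set $\mathcal S$ is a uniformly random set of $m$ nodes. Each edge is *open* independently with probability $q$. Denote by $B_k(W)$ and $I_k(W)$ the balls of radius $k$ around a set $W$ in $g$ and in the open subgraph, respectively.

In the independent cascade model, the set infected by time $t$ is $I_t(\mathcal S)$. Let $U$ be its complement. Each infected node reports independently with probability $\theta$, and $y_v$ is the indicator that $v$ reports. An algorithm receives $g$, $y$ and the parameters.

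We fix $q\in(0,1]$, $\theta\in(0,1)$, $t\ge2$ and $\gamma>0$, allow any $m=n^{o(1)}$, and assume
$$m(\mu q)^t=\gamma\, n\log n. \tag{1}$$
Then a node escapes infection with probability about $n^{-\gamma}$, and $\mu=n^{1/t+o(1)}$. We use the following notation.

- $Q=q^t$, $\beta=1-Q$, $\delta=\mu^{-1/3}$ and $\ell=m\log^2n$. We take $0^0=1$.
- $e(x)=1-\gamma(2-Qx)$ and $\sigma=e(1)$. Thus $\gamma<\gamma_j$ if and only if $e(j/m)>0$.
- $B(W)=B_{t-1}(W)$ and $L(W)=B_{t-1}(W)\setminus B_{t-2}(W)$.
- $I_k=I_k(\mathcal S)$, $A_k=I_k\setminus I_{k-1}$ with $A_0=\mathcal S$, and $A=A_{t-1}$. The *history* is $(I_0,\dots,I_{t-1})$.
- $\tilde O(a)$ is a quantity of absolute value at most $n^{o(1)}a$. By (1), both $p$ and $\mu^{t-1}/n$ are $\tilde O(1/\mu)$.
- *Overwhelming probability* means $1-e^{-\Omega(\ell)}$. It survives a union bound over $n^{2m}$ events.

By Bernstein's inequality, a sum $X$ of independent $[0,1]$-valued variables satisfies
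$$|X-\mathbb EX|\le\sqrt{\ell\,\mathbb EX}+\ell \tag{2}$$
with overwhelming probability. By Hoeffding's inequality, given $g$ and $U$, any fixed $\phi\in\mathbb R^n$ satisfies
$$\Big|\sum_v(\theta-y_v)\phi(v)-\theta\sum_{v\in U}\phi(v)\Big|\le\frac\ell2\|\phi\|_2 \tag{3}$$
with overwhelming probability.

## 3 Algorithms

For a node set $W$, let $\deg(v,B(W))$ be the number of neighbors of $v$ in $B(W)$, and define
$$\phi_W(v)=\beta^{\deg(v,B(W))}\,\mathbf 1[v\notin B(W)],\qquad T(W)=\sum_v(\theta-y_v)\phi_W(v).$$
The weight $\phi_W(v)$ approximates the probability that a cascade from $W$ misses $v$. The score $T(W)$ measures the shortage of reports among such nodes.

**The Scan($j$) Algorithm**

- **Step 1:** Compute $T(W)$ for every set $W$ of $j$ nodes.
- **Step 2:** Return the union of the $\binom mj$ sets with the largest scores.

On the event $E_1$ below, one score requires examining $\tilde O(\mu^t)=\tilde O(n)$ edges. The complexity is therefore $\tilde O(n^{j+1})$.

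## 4 Asymptotic Analysis

The analysis rests on four lemmas, which are proved in the appendices.

**Lemma 1.** *With overwhelming probability the following event $E_1$ occurs: for all $|W|\le2m$ and $k\le t-1$,*
$$|B_k(W)|=(1\pm\delta)|W|\mu^k,\qquad |I_k(W)|=(1\pm\delta)|W|(\mu q)^k.$$
*On $E_1$, distinct nodes $u,u'$ satisfy $|B(u)\cap B(u')|\le4\delta\mu^{t-1}$.*

Write $X\approx a$ for $|X-a|=\tilde O(\delta a+\sqrt a+1)$.

**Lemma 2.** *With overwhelming probability, every $W$ with $|W|=j\le m$ and $|W\cap\mathcal S|=i$ satisfies*
$$\sum_{v\in U}\phi_W(v)\approx a_i:=n^{1-\gamma(1+(j-Qi)/m)},\qquad \|\phi_W\|_2^2\approx b:=n^{1-\gamma(2-Q)j/m}.$$
*Moreover, $\mathbb E[\|\phi_{\mathcal S}\|_2^2;E_1]=O(n^\sigma)$.*

Now run two cascades on the same graph, with independent choices of open edges, and mark the second by primes. Let $F$ be the event that both histories satisfy the size bounds of Lemma 1, and put
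$$z=\frac{q\,|A\cap A'|}{m(\mu q)^{t-1}}.$$

**Lemma 3.** *Fix source sets with $|\mathcal S\cap\mathcal S'|=i$.*

*(a) Given two histories in $F$, the size $|U\cap U'|$ is binomial with mean $O(n^{1-\gamma(2-z)})$.*

*(b) There is a constant $c>0$ such that, for $\delta\le\epsilon\le1$ and $0\le k\le t-2$,*
$$\Pr(F,\ z>Qi/m+\epsilon)\le te^{-c\epsilon^2\mu},\qquad \Pr(F,\ z>q^{t-k}+2\epsilon)\le te^{-c\epsilon^2\mu^{k+1}}.$$

In the *decoupled model*, $(g,\mathcal S)$ is as before. Given $(g,\mathcal S)$, the $y_v$ are independent Bernoulli variables with means $\theta(1-\phi_{\mathcal S}(v))$.

**Lemma 4.** *If $\sigma<1/(4t)$, the laws of $(g,\mathcal S,y)$ in the cascade model and in the decoupled model are at total variation distance $o(1)$.*

### 4.1 Asymptotic perfect detection

**Theorem 1.** *Each of the following holds with probability $1-o(1)$.*

*(i) If $\gamma\le\gamma_j-\Omega(1)$ with $1\le j\le m$, then Scan($j$) returns $\mathcal S$.*

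*(ii) If $q=1$ and $\gamma<\gamma^*=1$, then $\mathcal S$ is the unique Jordan cover of size $m$. Hence OJC, with every node a candidate, returns $\mathcal S$.*

*(iii) If the snapshot is complete ($\theta=1$) and $\gamma<\gamma^*$, then Scan(1) returns $\mathcal S$.*

*Proof.* (i) We have $a_j^2/b=n^{e(j/m)}=n^{\Omega(1)}$ and $a_j\ge n^{e(j/m)}$. By Lemma 2 and (3), uniformly in $W$,
$$|T(W)-\theta a_{|W\cap\mathcal S|}|=\tilde O(\delta a_j+\sqrt{a_j}+\sqrt b)\le n^{-\Omega(1)}a_j .$$
For $i<j$ we have $a_i/a_j\le n^{-\gamma Q/m}\le1-n^{-o(1)}$. So the largest scores are exactly those of the $j$-subsets of $\mathcal S$.

(ii) Here $\phi_W$ is the indicator of the nodes at distance more than $t$ from $W$. Let $W\ne\mathcal S$ have size $m$. By Lemma 2, there are $(1\pm n^{-\Omega(1)})n^{1-\gamma}$ such nodes, and at most $(n^{-\gamma/m}+n^{-\Omega(1)})n^{1-\gamma}$ of them lie in $U$. Thus $n^{1-\gamma-o(1)}$ of them are infected, and one of these reports with overwhelming probability. Only $\mathcal S$ is within distance $t$ of every report.

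(iii) Now $T(W)=\sum_{v\in U}\phi_W(v)$ exactly, so the term $\sqrt b$ in (i) is absent. For $j=1$ we have $a_1\ge n^\sigma=n^{\Omega(1)}$, and the argument of (i) applies. ∎

Since $\gamma_1>1/2$, Scan(1) succeeds for every $m$ when $\gamma<1/2$.

### 4.2 Impossibility results

We will compare product measures several times. For $a\in[0,\beta]\cup\{1\}$, let $\operatorname{dis}(a,f)=(a-f)^2$ if $a<1$, and let $\operatorname{dis}(1,f)=|1-f|$. Then
$$d_{TV}\Big(\bigotimes_v \mathrm{Ber}(\theta(1-a_v)),\ \bigotimes_v \mathrm{Ber}(\theta(1-f_v))\Big)^2=O\Big(\sum_v\operatorname{dis}(a_v,f_v)\Big). \tag{4}$$
Indeed, the squared Hellinger distance is subadditive. We bound it by the $\chi^2$-divergence when $a_v\le\beta$, and by the total variation distance when $a_v=1$.

**Theorem 2.** *If $\gamma>\gamma^*$, then every estimator that returns $m$ nodes misses all sources with probability $1-o(1)$.*

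*Proof.* Here $\sigma<0$, so by Lemma 4 we may work in the decoupled model. Lemma 2 gives $\|\phi_{\mathcal S}\|_2\to0$ in probability. By (4) with $f_v=0$, we may replace the reports by independent $\mathrm{Ber}(\theta)$ variables. The data are then independent of $\mathcal S$, and the output meets $\mathcal S$ with probability at most $m^2/n$. ∎

A *statistical query algorithm* knows $g$ and has unlimited computing power, but sees the snapshot only through queries. It adaptively submits vectors $\phi\in\mathbb R^n$ and receives any number within $\ell\|\phi\|_2$ of $\sum_v\phi(v)y_v$. For constant $m$, this tolerance is the sampling error up to logarithmic factors. Scan($j$) uses $\binom nj$ queries, and the proof of Theorem 1(i) is unaffected by the tolerance.

**Theorem 3.** *Let $m$ be constant, $1\le j\le m$ and $\gamma>\gamma_{j-1}$. There is a valid oracle against which every algorithm making at most $n^{j-1/m}$ queries misses all sources with probability $1-o(1)$.*

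*Proof.* We have $e(i/m)<0$ for $i<j$. For $i\ge j$,
$$e(i/m)<\gamma_{j-1}Q\,\frac{i-j+1}m\le\frac{i-j+1}m.$$
Run two cascades with independent source sets. By Lemmas 1 and 3 and (2),
$$|U\cap U'|\le2\ell+O\big(n^{e(|\mathcal S\cap\mathcal S'|/m)}\big)$$
with overwhelming probability. By Markov's inequality, for $g$ outside a set of probability $o(1)$, this bound fails with conditional probability $n^{-\omega(1)}$. Condition on such a $g$.

Fix a unit vector $\phi$. Let $\mathcal E$ be the event $\sum_{v\in U}|\phi(v)|>\ell/2$, and let $\alpha=\Pr(\mathcal E)$. Given the first cascade, $|\mathcal S\cap\mathcal S'|=i$ has probability $O(n^{-i})$. By Cauchy–Schwarz,
$$\frac{\alpha^2\ell^2}4\le\big\|\mathbb E[\mathbf 1_U;\mathcal E]\big\|_2^2=\mathbb E\big[|U\cap U'|;\mathcal E\cap\mathcal E'\big]\le3\ell\alpha^2+\alpha\sum_{i=j}^mO(n^{-i+e(i/m)})+n^{-\omega(1)}.$$
Hence $\alpha=o(n^{-j+1/m})$, uniformly in $\phi$.

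The oracle answers $\theta\sum_v\phi(v)$ whenever this is allowed. The queries generated by these default answers depend only on $g$ and the algorithm's coins. By (3) and a union bound, all the default answers are allowed with probability $1-o(1)$. The output then agrees with a set that is independent of $\mathcal S$. ∎

For fixed $\gamma\in(1/2,\gamma^*)$, the optimal number of queries is therefore $n^{m(2-1/\gamma)/Q+O(1)}$.

## 5 Reductions from Noisy Parities

A *noisy parity sample* with secret $s\in\mathbb F_2^d$ and noise rate $\eta$ is a pair $(x,\langle x,s\rangle+\varepsilon)$, where $x$ is uniform and $\varepsilon\sim\mathrm{Ber}(\eta)$. For constant $\eta$, the best running time for recovering $s$ that we know of is $2^{O(d/\log d)}$ [13]. If $s$ has exactly $m$ ones, the algorithms of [14, 15, 16] take time $d^{\Omega(m)}$, even when $\eta=d^{-O(1/m)}$.

**Theorem 4.** *Let $m\ge4t$ be constant and $\gamma_{m-1}<\gamma<\gamma^*$. Suppose that an algorithm finds $\mathcal S$ with probability at least $2/3$ in time $\mathcal T(n)$. Then $m$-sparse parities in dimension $N$ can be learned with probability $2/3-o(1)$ in time $\mathcal T(N^{2t})+\tilde O(N^{4t})$, in each of the following cases:*

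*(a) $\eta=N^{-2t/m}$;*

*(b) $Q\le1/2$, and $\eta<1/2$ is any constant.*

Thus, if these parities require time $N^{cm}$ with $cm>4t$, then any algorithm that reaches $\gamma^*$ has exponent at least $cm/(2t)$. For $q=1$, this includes any algorithm that succeeds wherever OJC does.

**Theorem 5.** *For every $q<1$ and $t\ge2$ there is $\hat\gamma<\gamma^*$ with the following property. Suppose that, for some $\gamma\in(\hat\gamma,\gamma^*)$, an algorithm with running time $n^{O(1)}$ finds $\mathcal S$ with probability at least $2/3$ whenever $m=n^{\Theta(1/\log\log n)}$. Then parities in dimension $d$ with any constant noise rate $\eta<1/2$ can be learned with probability $2/3-o(1)$ in time $2^{O(\sqrt d\log d)}$.*

*If $Q<\min\{1/32,1/(2t)\}$, one can take $\hat\gamma=1/(2-32Q^2)$.*

In the last case, Theorem 5 covers all but an $O(Q)$ fraction of $(1/2,\gamma^*)$. We ignore the rounding of sampling probabilities, for which polylogarithmically many bits suffice.

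### 5.1 Embedding a table in the ER graph

Put $M=\lfloor(1-8m\delta)\mu^{t-1}\rfloor$ and $\lambda=-M\log(1-p)$. By (1),
$$m\lambda Q=\gamma\log n+o(1). \tag{5}$$
A *table* with hidden set $S\subseteq[N]$, $|S|=m$, consists of $n$ independent rows $(K_1,\dots,K_N,y)$. In each row the $K_i$ are independent $\mathrm{Poi}(\lambda)$ variables, and
$$\Pr(y=1\mid K)=\theta(1-\beta^{K_S}),\qquad K_S=\sum_{i\in S}K_i.$$

**Lemma 5.** *Let $\sigma<1/(4t)$ and $N\le n^{1/(2t)}$. From a table one can compute, in time $\tilde O(n^2)$, a pair $(g,y)$ and distinct nodes $u_1,\dots,u_N$ such that $(g,\{u_i:i\in S\},y)$ is within total variation distance $o(1)$ of the cascade model.*

*Proof.* Choose distinct nodes $u_1,\dots,u_N$ uniformly at random, and let $\mathcal C$ be their set. Generate by breadth-first search all pairs that meet $B_{t-2}(\mathcal C)$. Call a node of $L(u_i)$ *private* if it lies in no other $B(u_{i'})$. Let $P_i$ be a set of $M$ private nodes of $L(u_i)$. If there are too few, ignore column $i$.

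For each $v\notin B(\mathcal C)$, take row $v$ of the table. Throw $K_i$ balls uniformly into $P_i$, join $v$ to the occupied nodes, and let $y_v$ be the label of the row. Generate all remaining pairs afresh, and let $y_v\sim\mathrm{Ber}(\theta)$ for $v\in B(\mathcal C)$.

The nodes of $P_i$ are occupied independently with probability $1-e^{-\lambda/M}=p$. So $g$ is exactly an ER graph, independent of $(u_i)$. Put $\mathcal S=\{u_i:i\in S\}$. Given everything except the labels, the $y_v$ are independent with means $\theta(1-f_v)$, where $f_v=0$ on $B(\mathcal C)$ and $f_v=\beta^{K_S}$ elsewhere. By Lemma 4 and (4), it suffices to show that $\sum_v\operatorname{dis}(\phi_{\mathcal S}(v),f_v)\to0$ in probability.

*Nodes in $B(\mathcal C)$.* Condition on $\mathcal S$ and on a graph satisfying the bounds of $E_1$. Each node lies in $B(\mathcal C\setminus\mathcal S)$ with probability $O(N\mu^{t-1}/n)=\tilde O(\mu^{-1/2})$. By Lemma 2, these nodes contribute $\tilde O(\mu^{-1/2}n^\sigma)=o(1)$ in expectation.

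The same estimate and Markov's inequality show that, with probability $1-o(1)$, at most $\delta\mu^{t-1}$ nodes of $B(\mathcal S)$ lie in $B(\mathcal C\setminus\mathcal S)$. By Lemma 1, $P_i$ then exists for every $i\in S$, and $P=\bigcup_{i\in S}P_i$ satisfies $|L(\mathcal S)\setminus P|=\tilde O(\delta\mu^{t-1})$.

*Nodes outside $B(\mathcal C)$.* Condition on an outcome of the search with these two properties, and let $K^*=\deg(v,P)$. Both $\phi_{\mathcal S}(v)$ and $f_v$ are at most $\beta^{K^*}$. They are equal unless $v$ has a neighbor in $L(\mathcal S)\setminus P$, or some node of $P$ receives two balls. Given $K^*$, this has probability $\tilde O(\delta)+O(pK^*)$.

Also $\mathbb E\beta^{2K^*}=O(n^{-\gamma(2-Q)})$, and $K^*\le\log^2n$ except with probability $n^{-\omega(1)}$. These nodes therefore contribute $\tilde O(\delta n^\sigma)=o(1)$. ∎

It remains to generate tables from parity samples. In both reductions we expand $\beta^{K_S}$ and discard terms that $n$ rows cannot detect, including all terms that involve few sources.

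### 5.2 Proof of Theorem 4

Let $n=N^{2t}$, and let $S$ be the support of the secret. Since $\gamma_{m-1}<\gamma<1$,
$$\sigma<\gamma Q/m<1/(4t). \tag{6}$$

*Construction.* Fix $r$ with $2^{-r}\le1-\theta$. Bundle $r$ samples into $x_1,\dots,x_N\in\mathbb F_2^r$ and $x_0=\sum_{i\in S}x_i+\varepsilon$. Let $\xi$ be the average of the nontrivial characters of $\mathbb F_2^r$. It equals $1$ at $0$ and $-1/(2^r-1)$ elsewhere. Put
$$\rho=\mathbb E\xi(\varepsilon)\ge(1-2\eta)^r,\quad \kappa=\rho^{1/m},\quad h(k)=\min\{\beta^k,\kappa\},\quad \psi=\frac{h-\bar h}\kappa,$$
where $\bar h$ is the mean of $h$ under $\mathrm{Poi}(\lambda)$. By (5), $\bar h\le e^{-\lambda Q}=O(n^{-\gamma/m})$, so $-o(1)\le\psi\le1$.

Generate a row by drawing, independently given the bundle,
$$\Pr(K_i=k)=e^{-\lambda}\frac{\lambda^k}{k!}\big(1+(2^r-1)\xi(x_i)\psi(k)\big),\qquad y\sim\mathrm{Ber}\big(\theta(1-\xi(x_0))\big).$$
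These are probability distributions, by the bounds on $\psi$, its zero mean, and the choice of $r$.

Since $\xi$ has mean zero, the $K_i$ are independent $\mathrm{Poi}(\lambda)$ variables. Given $K$, the $x_i$ are independent, and $\mathbb E[\chi(x_i)\mid K]=\psi(K_i)$ for every nontrivial character $\chi$. Hence $\Pr(y=1\mid K)=\theta(1-f)$, where
$$f=\rho\prod_{i\in S}\psi(K_i)=\prod_{i\in S}(h(K_i)-\bar h).$$

*Accuracy.* Let $w_i=\beta^{K_i}$, $h_i=h(K_i)$ and $a=\prod_{i\in S}w_i$. By (4) and Lemma 5, it suffices to show that $n\,\mathbb E\operatorname{dis}(a,f)\to0$. Telescoping gives
$$|a-f|\le\sum_{i\in S}(w_i-h_i+\bar h)\prod_{i'\in S\setminus\{i\}}(w_{i'}+\bar h).$$
Since $\bar h^2\le\mathbb Ew_i^2=\Theta(n^{-\gamma(2-Q)/m})$, we obtain
$$n\,\mathbb E(a-f)^2=O(n^\sigma)\,\frac{\bar h^2+\mathbb E(w_i-h_i)^2}{\mathbb Ew_i^2}.$$
The term $\bar h^2$ contributes $O(n^{\sigma-\gamma Q/m})$, which is $o(1)$ by (6). We must also account for the rows with $a=1$, whose expected number is $ne^{-m\lambda}=O(n^{1-\gamma/Q})$.

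In case (a), $w_i-h_i=O(\eta w_i)$ and $\eta=n^{-1/m}$. So the second term contributes $O(\eta^2n^\sigma)=o(1)$. Since $1/Q\ge2-Q$, the expected number of rows with $a=1$ is $O(n^\sigma)$. Each has $|1-f|=O(\eta+\bar h)=O(n^{-\gamma/m})$, so they contribute $o(1)$.

In case (b), $w_i\ne h_i$ only if $K_i$ is below a constant. This has probability $\tilde O(e^{-\lambda})=\tilde O(n^{-2\gamma/m})$, because $Q\le1/2$. So the second term contributes $\tilde O(n^{\sigma-\gamma Q/m})=o(1)$. The expected number of rows with $a=1$ is $O(n^{1-2\gamma})=o(1)$. ∎

### 5.3 Proof of Theorem 5

*Choice of $\hat\gamma$.* For $R=2^r\ge2$, put
$$\pi=Q/R,\qquad \zeta=(1-\pi)^{3/2}+(R-1)\pi^{3/2},\qquad \tau=\min\{2-\pi,\ (1-\zeta^2)/\pi\}.$$
We give the reduction whenever $\gamma\tau>1$ and $\sigma<1/(4t)$.

For $R=2$ and $Q<1$, the strict Cauchy–Schwarz inequality gives $\zeta^2<(1-\pi)^2+\pi^2$, so $\tau>2-Q$. Both conditions therefore hold on an interval $(\hat\gamma,\gamma^*)$.

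If $Q<\min\{1/32,1/(2t)\}$, choose $R$ with $1/32<RQ\le1/16$. Then $\pi<32Q^2$ and $\pi\le1/64$. Also $\zeta\le1-\frac32\pi+\frac12\pi^2+\frac14\pi\le1-1.2\pi$, so $\tau=2-\pi$. Finally, $\gamma>1/2$ implies $\sigma<Q/2<1/(4t)$. This gives the stated value of $\hat\gamma$.

*Encoding the secret.* By padding, assume $d=k^2$. View the secret as the coefficient vector of a polynomial $H$ of degree less than $k$ over $\mathbb F=\mathbb F_{2^k}$. For $J=(\alpha,b_1,\dots,b_r)\in\mathbb F^{r+1}$, define
$$s_J=\big(\mathrm{Tr}(b_1H(\alpha)),\dots,\mathrm{Tr}(b_rH(\alpha))\big)\in\mathbb F_2^r .$$
The columns of the table are $\mathbb F^{r+1}\times\mathbb F_2^r$, and the hidden set is $S=\{(J,s_J)\}$. The secret is recovered from $S$ by linear algebra. Take $n=k^k$. Then $m=2^{(r+1)k}=n^{\Theta(1/\log\log n)}$, $N=Rm$ and $n^{O(1)}=2^{O(\sqrt d\log d)}$.

*Truncating the expansion.* The counts in a row are produced by $Z\sim\mathrm{Poi}(Rm\lambda)$ independent uniform columns $(J_l,x_l)$, which we call hits. By (5), $\mathbb EZ=(\gamma/\pi)\log n+o(1)$. We have
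$$a:=\beta^{K_S}=\prod_{l\le Z}\big(1-Q\mathbf 1[x_l=s_{J_l}]\big)=\sum_{c\in(\mathbb F_2^r)^Z}\hat a_c\chi_c,$$
where
$$\chi_c=(-1)^{\sum_lc_l\cdot(x_l+s_{J_l})},\qquad \hat a_c=(1-\pi)^{Z-|c|}(-\pi)^{|c|},$$
and $|c|$ counts the nonzero $c_l$. Given $Z$, the $\chi_c$ are orthonormal, and $\sum_c|\hat a_c|^{3/2}=\zeta^Z$.

Let $\nu=(1-2\eta)(1-\theta)$. Keep $c$ if $|c|\ge2k$ and $|\hat a_c|^{1/2}\ge\zeta^Z/\nu$, and let $f$ be the sum of the kept terms. The second condition gives $\sum_{\rm kept}|\hat a_c|\le\nu$.

The terms that fail the second condition have squared mass at most $\zeta^{2Z}/\nu$, whose mean is $O(n^{-\gamma(1-\zeta^2)/\pi})$. For any constant $u\in(0,1)$, the terms that fail the first have squared mass at most
$$u^{-2k}\big((1-\pi)^2+u(R-1)\pi^2\big)^Z.$$
Since $k=o(\log n)$, its mean is at most $n^{-\gamma(2-\pi-uQ)+o(1)}$. As $\gamma\tau>1$, a small $u$ gives $n\,\mathbb E(a-f)^2\to0$.

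Because $|f|\le1-\theta$, we have $\operatorname{dis}(a,f)\le(a-f)^2/\theta$. By (4) and Lemma 5, it suffices to generate rows whose label has mean $\theta(1-f)$ given the hits.

*Generating a row.* Draw $Z$, and select each kept $c$ with probability $|\hat a_c|/\nu$. This is efficient because $\hat a_c$ depends only on $|c|$ and $Z$. If nothing is selected, output uniform hits and a $\mathrm{Ber}(\theta)$ label.

Otherwise write $J_l=(\alpha_l,b_{l,1},\dots,b_{l,r})$, and draw all $x_l$ and $\alpha_l$ uniformly. The points $\alpha_l$ with $c_l\ne0$ take at least $k$ distinct values, except with probability at most $4^k(2k/2^k)^k=o(1/n)$, which we may ignore. The expression
$$\sum_lc_l\cdot s_{J_l}=\sum_l\mathrm{Tr}\Big(H(\alpha_l)\sum_{i\le r}c_{l,i}b_{l,i}\Big)$$
is a linear functional of the secret, and this functional depends $\mathbb F_2$-linearly on $b=(b_{l,i})$. By interpolation and the nondegeneracy of the trace, every functional arises from some $b$.

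Take a fresh sample $(x,\langle x,s\rangle+\varepsilon)$, and choose $b$ uniformly among those that give the functional $\langle x,\cdot\rangle$. Then $b$ is uniform, so given $Z$ the hits are uniform and independent of $(c,\varepsilon)$. The sample also reveals $\chi_c(-1)^\varepsilon$. Output a label with mean
$$\theta\big(1-(1-\theta)\operatorname{sgn}(\hat a_c)\chi_c(-1)^\varepsilon\big)\in[0,1].$$
Averaging over the selection and over $\varepsilon$ gives $\theta(1-f)$, as required. ∎

For example, $q=1/2$, $t=2$ and $R=2$ give $\tau=15/8$. The reduction then covers $(8/15,4/7)$, more than half of the gap $(1/2,4/7)$.

## 6 Conclusions

We determined when multiple sources can be located from a late partial snapshot of the ER graph, and we found a computational barrier at $\sqrt n$ uninfected nodes. For statistical query algorithms, the barrier is unconditional and its exponent is nearly exact. For general algorithms, hardness is conditional on that of noisy parities, and the reductions do not reach all the way down to $\gamma=1/2$. Closing that interval, and treating durations $t$ that grow with $n$, remain open.

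# Appendices

## A Proof of Lemma 1

Fix $W$, and let $l_k$ be the number of nodes at distance exactly $k$ from it. Given the first $k$ levels, $l_{k+1}$ is binomial with parameters $n-|B_k(W)|$ and $1-(1-p)^{l_k}$. If $k\le t-2$ and the earlier levels have their typical sizes, its mean is $(1-\tilde O(1/\mu))\mu l_k$.

By the Chernoff bound, the relative deviation exceeds $\mu^{-2/5}$ with probability $e^{-\Omega(\mu^{1/5})}$. The accumulated relative error is $O(\mu^{-2/5})\le\delta$. The open subgraph is an ER graph with wiring probability $pq$, so the same argument applies to it. A union bound over $W$ gives $E_1$. The intersection bound follows by inclusion–exclusion from the bounds for $\{u\}$, $\{u'\}$ and $\{u,u'\}$. ∎

## B Proof of Lemma 2

Fix $\mathcal S$ and $W$. Reveal completely the pairs that meet $B_{t-2}(W)$, and reveal which of the pairs that meet $I_{t-2}$ are open edges. This determines $B(W)$, $L(W)$, $I_{t-1}$ and $A$, and the pairs remain conditionally independent.

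The set $I_{t-1}\cap B(W)$ contains $I_{t-1}(\mathcal S\cap W)$. Its other nodes lie in sets $B(s)\cap B(u)$ with $s\in\mathcal S\setminus W$ and $u\in W$. Hence on $E_1$, up to additive errors $\tilde O(\delta\mu^{t-1})$,
$$|A|=m(\mu q)^{t-1},\qquad |L(W)|=j\mu^{t-1},\qquad |A\cap L(W)|=i(\mu q)^{t-1}.$$
Condition on a revealed outcome for which these estimates hold and the revealed balls have the sizes given in Lemma 1.

The variable $\mathbf 1[v\in U]\phi_W(v)$ vanishes for $v\in B(W)\cup I_{t-1}$. For the other $(1-\tilde O(1/\mu))n$ nodes, it is a product over the pairs $vu$ with $u\in A\cup L(W)$. These variables are therefore independent. The mean of the factor for $u$ is

- $1-pq$ if $u\in A\setminus L(W)$,
- $1-pQ$ if $u\in L(W)\setminus A$,
- $1-p(q+Q-qQ)$ if $u\in A\cap L(W)$.

The only exceptions are the $\tilde O(\mu^{t-2})$ nodes of $B_{t-2}(W)\cup I_{t-2}$, whose factors have means in $[1-p,1]$. By (1), the sum over $v$ has mean $(1+\tilde O(\delta))a_i$, and (2) applies.

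For the norm, reveal only the pairs that meet $B_{t-2}(W)$. The terms $\phi_W(v)^2$ with $v\notin B(W)$ are then independent, with mean $(1-pQ(2-Q))^{|L(W)|}$. When the revealed balls have their typical sizes, the sum has mean $(1+\tilde O(\delta))b$. Taking $W=\mathcal S$ gives the last assertion. Inequality (2) and a union bound over $W$ finish the proof. ∎

## C Proof of Lemma 3

Condition on both histories up to time $k$, but not on $g$. For $v\notin I_k\cup I_k'$, the conditioning says only that $vu$ is not open in the first cascade when $u\in I_{k-1}$, and not open in the second when $u\in I'_{k-1}$. Consequently:

(∗) The pairs that meet such nodes $v$ are independent of each other and of all other pairs. Each is an edge with probability at most $p$. Those that avoid $I_{k-1}\cup I'_{k-1}$ have their original law.

(a) Apply (∗) with $k=t-1$. The nodes outside $I_{t-1}\cup I'_{t-1}$ belong to $U\cap U'$ independently, with a common probability that is at most
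$$\exp\big(-pq(|A|+|A'|)+pq^2|A\cap A'|+o(1)\big)=O(n^{-\gamma(2-z)}).$$

(b) Let $x_k=|A_k\cap A_k'|/(m(\mu q)^k)$. By (∗), the nodes outside $I_k\cup I'_k$ join $A_{k+1}\cap A'_{k+1}$ independently, each with probability at most
$$pq^2|A_k\cap A_k'|+p^2|A_k||A_k'|.$$
Suppose that $k\le t-2$ and that the size bounds hold up to time $k$. Then $x_{k+1}$ has conditional mean at most $qx_k+\tilde O(1/\mu)$. By the Chernoff bound, $x_{k+1}>qx_k+\epsilon/t$ has probability at most $e^{-c\epsilon^2\mu^{k+1}}$.

If no such deviation occurs from step $k$ onwards, then $z=qx_{t-1}\le q^{t-k}x_k+\epsilon$. The two claims follow from $x_0=i/m$ and $x_k\le1+\delta$. ∎

## D Proof of Lemma 4

For $q=1$ the two models coincide, so assume $\beta>0$. Fix $\mathcal S$, and write $B=B(\mathcal S)$, $L=L(\mathcal S)$ and $\phi_v=\phi_{\mathcal S}(v)$. Given $g$ and the history, the reports are independent with means $\theta(1-w_v)$, where
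$$w_v=(1-q)^{\deg(v,A)}\,\mathbf 1[v\notin I_{t-1}].$$
Note that $\phi_v=1$ implies $w_v=1$.

Let $F_0$ be the event that the balls $B_k(\mathcal S)$ satisfy the bounds of Lemma 1. Restrict the cascade model to the event that $F_0$ holds and the history satisfies its size bounds. Let $\mathcal L(g,y)$ be the density of this restricted law with respect to the decoupled law. Under the decoupled law it has mean $1-o(1)$, so it suffices to show that its second moment is at most $1+o(1)$.

With two cascades from $\mathcal S$, the second moment equals
$$\mathbb E\Big[\prod_v\big(1+c_v(w_v-\phi_v)(w'_v-\phi_v)\big);\,F\cap F_0\Big],\qquad c_v=\frac{\theta}{(1-\phi_v)(1-\theta+\theta\phi_v)},$$
where $c_v=0$ if $\phi_v=1$. Every factor is nonnegative, being the mean of a product of likelihood ratios, and $c_v=O(1)$. Let $X$ and $Y$ be the products over $v\notin B$ and $v\in B$, respectively. Put
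$$\bar z=\max\{z,Q\},\qquad \Psi=(\delta+\bar z-Q)\,n^{1-\gamma(2-\bar z)}.$$

**Nodes outside $B$.** Condition on both histories, the pairs that meet $B_{t-2}(\mathcal S)$, and the pairs inside $B$. This determines $Y$, $F$ and $F_0$, and the pairs between $L$ and $B^c$ keep their original law. Let $\bar X$ be the conditional mean of $X$.

Fix $v\notin B$ and let $K=\deg(v,L)$. Then $\phi_v=\beta^K$, and given $K$ the neighbors of $v$ in $L$ form a uniform $K$-subset. On $F\cap F_0$, the functions $1-q\mathbf 1_A$ and $1-q\mathbf 1_{A'}$ have average $\beta+O(\delta)$ over $L$. Their product has average at most $\Gamma+O(\delta)$, where
$$\Gamma=1-2Q+Q\bar z=\beta^2+Q(\bar z-Q).$$
Removing at most $\log^2n$ nodes changes these averages by $O(\delta)$. Drawing the neighbors one at a time, we get for $K\le\log^2n$
$$\begin{aligned}\mathbb E[(w_v-\phi_v)(w_v'-\phi_v)\mid K]&\le(\Gamma+O(\delta))^K-2\beta^K(\beta-O(\delta))^K+\beta^{2K}\\&=\tilde O(\delta+\bar z-Q)\,\Gamma^K.\end{aligned}$$
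Larger values of $K$ have probability $n^{-\omega(1)}$, and $\mathbb E\Gamma^K=O(n^{-\gamma(2-\bar z)})$. The coefficient $c_v$ depends only on $K$, and different nodes $v$ are independent. Hence $\bar X\le e^{\tilde O(\Psi)}$ on $F\cap F_0$.

**Nodes inside $B$.** With $C=(1-\theta)^{-2}-1$,
$$Y^2\le\prod_{v\in B}(1+Cw_vw_v')=\mathbb E\big[(1+C)^{|U\cap U'\cap B|}\mid g,\text{ histories}\big].$$
To average the right side, condition instead on both cascades up to time $t$, but not on $g$. Find $B$ by breadth-first search, testing each processed node against the undiscovered nodes. On $F_0$, at most $2m\mu^{t-2}$ nodes are processed.

By (∗) with $k=t$, the number of nodes of $U\cap U'$ discovered in that many steps is dominated by a binomial variable with parameters $|U\cap U'|$ and $2mp\mu^{t-2}\le\delta$. Lemma 3(a) then gives
$$\mathbb E[Y^2;F\cap F_0]\le\mathbb E\big[(1+C\delta)^{|U\cap U'|};F\big]\le\mathbb E\big[e^{O(\Psi)};F\big].$$

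**The exponential moment.** By Cauchy–Schwarz applied to $\bar XY$, it remains to prove that
$$\mathbb E\big[e^{\tilde O(\Psi)};F\big]\le1+o(1).$$
Fix $\epsilon\in(0,1)$ with $2\gamma\epsilon<1/(12t)$. Since $z\le q(1+\delta)$ on $F$, the following ranges cover all cases. Their probabilities are bounded by Lemma 3(b) with $i=m$.

- If $z\le Q+\delta$, then $\Psi=O(\delta n^\sigma)=n^{-\Omega(1)}$. This range contributes at most $1+o(1)$.
- If $Q+\delta<z\le Q+2\epsilon$, then $\Psi=O(n^{\sigma+2\gamma\epsilon})\le\mu^{1/3}n^{-\Omega(1)}$. This range has probability at most $te^{-c\mu^{1/3}}$, so it contributes $o(1)$.
- Let $1\le k\le t-1$ and $q^{t-k+1}+2\epsilon<z\le q^{t-k}+2\epsilon$. This range has probability at most $te^{-c\epsilon^2\mu^k}$. Convexity gives $q^{t-k}-Q\le(1-Q)k/t$, and $\gamma(1-Q)\le(1-\sigma)/2$. Therefore
$$1-\gamma(2-q^{t-k})\le\sigma+\frac{(1-\sigma)k}{2t}<\frac1{4t}+\frac k{2t}\le\frac kt-\frac1{4t}.$$
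Hence $\Psi\le\mu^kn^{-\Omega(1)}$, and this range also contributes $o(1)$.

The second moment is at most $1+o(1)$, which proves the lemma. ∎
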